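# A short proof of asymptotic normality for a minimum contrast estimator in single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Patilea proposed a trimming-free minimum contrast estimator for single-index models of the conditional mean and of the conditional law. We give a short proof of its consistency and asymptotic normality. The contrast is the squared norm of a bilinear function of the empirical measure. After Fourier inversion of the kernel, one bound on empirical characteristic functions linearizes this function, and no U-process inequality is needed. Consistency is obtained under the original assumptions. Normality is obtained under the original assumptions together with a finite second moment for the kernel, and with a corrected variance. An example satisfying all the original assumptions shows that the printed variance is incorrect and that the moment condition cannot be omitted.

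*Keywords:* Conditional law, Empirical characteristic function, Kernel smoothing, Minimum distance, Single-index assumption

*2010 MSC:* 62G08, 62G20, 62F12

## 1. Introduction

In a single-index model, the covariates act on the response through one linear combination. Its coefficients can be estimated at the parametric rate even though the link function is unknown; see, e.g., [6, 7, 15]. Kernel estimates of the link involve division by an estimated density, which usually calls for trimming. Li and Patilea [9] avoided this by inserting density-weighted residuals in the smooth minimum distance criterion of [8]. Their main result, Proposition 2 in [9], concerns the consistency and asymptotic normality of the minimizer.

The estimator is easier to define than to analyze. Its criterion is a sum over four indices, or five for the conditional law, and the parameter appears inside the kernels. In [9] the normality proof is described as lengthy and placed in a supplement. Its hypotheses include exponential moments, four derivatives, and entropy conditions on the nuisance functions. For a related estimator, [1] works with Hoeffding decompositions of fourth-order U-processes and the maximal inequality of [16]. We are not aware of a shorter proof of the result in [9].

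In this paper we never expand or differentiate the criterion. We write it as a squared norm and linearize the function inside the norm. That function is an integral of products of two empirical characteristic functions, so its random remainders are controlled by the Cauchy–Schwarz inequality and Plancherel's identity. Pythagoras' theorem then gives the rate and the limit law together.

The statement printed in [9] cannot be proved as it stands. Its variance contains an extra factor 4 and lacks a centering term. Moreover, its conditions allow the Cauchy kernel, for which root-$n$ consistency can fail. We prove the statement with the variance corrected and, for normality, with a kernel having a finite second moment. A counterexample justifies both changes, and no other hypothesis is added. All references to [9] are to the accepted manuscript; its supplement was not available to us.

Several ingredients are known. Writing such a contrast as a squared norm goes back to [2, 5]; it is used for identification in [8, 9] and for parametric models in [10]. The bounded variation argument in our consistency proof is due to Nadaraya [11]. Fourier inversion of the kernel was used for uniform convergence in [3, 14]. Our bound on characteristic functions is a cruder, multivariate variant of one by Neumann and Reiß [12], and the final step follows Pakes and Pollard [13]. What we add is their combination, in which Plancherel's identity gives the uniformity in the index.

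Section 2 sets up the contrast, and Section 3 contains the main result. The counterexample is described in Section 4. The assumptions and all proofs are in the Appendix.

## 2. The framework

Let $W_1,\dots,W_n$ be independent copies of $W=(Y,X)\in\mathbb R^d\times\mathbb R^p$, $p\ge2$. The parameter set is $\mathcal B=\{1\}\times\mathcal B'$, and $\widetilde X$ consists of the last $p-1$ components of $X$. As in [9], there are two families of transformations $\{T_u:u\in\mathcal U\}$.

- *Law case.* Here $T_u(y)=\mathbf 1(y\le u)$, $u\in\mathbb R^d$. The measure $\mu$ is the law of $Y$, and $\mu_n$ is the empirical law of $Y_1,\dots,Y_n$.
- *Mean case.* Here $T_u(y)$ is the $u$th component of $y$, and $\mu_n=\mu$ is uniform on $\{1,\dots,d\}$. This divides the criterion of [9] by $d$, which changes neither the estimator nor its variance.

Let $Z_\beta=X^\top\beta$ have density $f_\beta$, and put
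$$
m_{u,\beta}(z)=\mathrm E\{T_u(Y)\mid Z_\beta=z\},\qquad \tau_\beta(z)=\mathrm E(\widetilde X\mid Z_\beta=z),
$$
$$
g_u(W;\beta)=\{T_u(Y)-m_{u,\beta}(Z_\beta)\}f_\beta(Z_\beta).
$$
At the true value $\beta_0\in\mathcal B$ we write $Z$, $f$, $m_u$, $\tau$ and $g_u(W)$. The model is
$$
\mathrm E\{T_u(Y)\mid X\}=m_u(Z),\qquad u\in\mathcal U. \tag{1}
$$

Fix a symmetric probability measure $\nu$ on $\mathbb R^p$ with a positive density, and let
$$
\omega(x)=\int e^{it^\top x}\,d\nu(t). \tag{2}
$$
The standard normal law gives the weight $\exp(-|x|^2/2)$ assumed in [9]. The contrast is
$$
Q(\beta)=\int \mathrm E\{g_u(W_1;\beta)\,g_u(W_2;\beta)\,\omega(X_1-X_2)\}\,d\mu(u),
$$
and $Q(\beta_0)=0$ by (1).

For complex functions of $(u,t)$, set $\langle G,G'\rangle=\operatorname{Re}\iint G\,\overline{G'}\,d\mu\,d\nu$, with norm $\|\cdot\|$. A subscript $n$ means that $\mu_n$ replaces $\mu$. Throughout, $\phi=e^{it^\top X}$.

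**Lemma 1.** *Let $G_u(X)$ be real, with $\sup_u\mathrm E|G_u(X)|<\infty$. Then*
$$
\|\mathrm E\{G_u(X)\phi\}\|^2=\int\mathrm E\{G_u(X_1)G_u(X_2)\,\omega(X_1-X_2)\}\,d\mu(u).
$$
*This quantity vanishes only if $G_u(X)=0$ almost surely for $\mu$-almost every $u$.*

In particular, $Q(\beta)=\|M(\beta)\|^2$, where $M(\beta)=\mathrm E\{g_u(W;\beta)\phi\}$.

## 3. The estimation method

Given a kernel $K$ and a bandwidth $h$, let $K_h=h^{-1}K(\cdot/h)$ and
$$
\widehat g_{u,j}(\beta)=\frac1n\sum_{k=1}^n\{T_u(Y_j)-T_u(Y_k)\}K_h\{(X_k-X_j)^\top\beta\}.
$$
The estimator $\widehat\beta$ minimizes over $\mathcal B$, exactly or up to $o_{\mathbb P}(1/n)$, the criterion
$$
\widehat Q_n(\beta)=\int\frac1{n^2}\sum_{j,l=1}^n\widehat g_{u,j}(\beta)\,\widehat g_{u,l}(\beta)\,\omega(X_j-X_l)\,d\mu_n(u).
$$
By (2),
$$
\widehat Q_n(\beta)=\|M_n(\beta)\|_n^2,\qquad M_n(\beta)=\frac1n\sum_{j=1}^n\widehat g_{u,j}(\beta)\,e^{it^\top X_j}. \tag{3}
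$$

To describe the limit law, define
$$
\dot g_u(X)=m_u'(Z)f(Z)\{\tau(Z)-\widetilde X\},\qquad \alpha_u(x)=\mathrm E\{\dot g_u(X)\,\omega(X-x)\},
$$
$$
J=\int\mathrm E\{\dot g_u(X_1)\dot g_u(X_2)^\top\omega(X_1-X_2)\}\,d\mu(u),
$$
and
$$
\psi_u(W)=g_u(W)\,\big[\alpha_u(X)-\mathrm E\{\alpha_u(X)\mid Z\}\big]. \tag{4}
$$
Finally, let $\psi=\int\psi_u\,d\mu(u)$ and $\Sigma=\mathrm E\{\psi(W)\psi(W)^\top\}$.

**Proposition 2.** *Suppose that (1) holds, in either the mean case or the law case. Under Assumption 1, $\widehat\beta\to\beta_0$ in probability. If Assumption 2 also holds, then $J$ is positive definite and $\sqrt n(\widehat\beta-\beta_0)\rightsquigarrow\mathcal N_p(0,V)$, where*
$$
V=\begin{pmatrix}0&\mathbf 0_{p-1}^\top\\ \mathbf 0_{p-1}&J^{-1}\Sigma J^{-1}\end{pmatrix}.
$$

The assumptions of [9] imply ours, except for the condition $\int v^2K(v)\,dv<\infty$ in Assumption 2. This is checked in the Appendix.

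The function $\dot g_u(X)$ is the usual explicit form of $\mathrm E\{\nabla_\beta g_u(W;\beta_0)\mid X\}$, as Step 3 of the proof confirms. Hence $J$ is the matrix $J(\beta_0)$ of [9]. In place of $\Sigma$, however, [9] has
$$
\Sigma^\circ=4\,\mathrm E(\psi^\circ\psi^{\circ\top}),\qquad \psi^\circ=\int g_u(W)\,\alpha_u(X)\,d\mu(u).
$$
The factor 4 should be absent, because the gradient and the Hessian of the contrast both carry a factor 2. The centering in (4) is the effect of estimating $m_{u,\beta}$ by smoothing. The same effect was pointed out in [1] for a partially linear model. The resampling procedure of [9] is not studied here.

## 4. An illustration

Consider the mean case with $d=1$, $p=2$, $\mathcal B'=[-1,1]$, $\beta_0=(1,0)^\top$ and $\omega(x)=\exp(-|x|^2/2)$. Thus $X=(Z,\widetilde X)^\top$. Let $Z$ be standard logistic, let $\widetilde X\in\{-1,1\}$, and suppose that
$$
\mathrm E(\widetilde X\mid Z)=\tfrac12\tanh Z,\qquad Y=\tanh Z+\varepsilon,
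$$
where $\varepsilon$ is standard normal and independent of $X$. Take $h=n^{-2/7}$.

**Proposition 3.** *With either the Gaussian or the Cauchy kernel, this model satisfies all the assumptions of Proposition 2 in [9]. With the Gaussian kernel, $\sqrt n\,\widehat\beta_2\rightsquigarrow\mathcal N(0,\Sigma/J^2)$ and $\Sigma<\Sigma^\circ/4$. With the Cauchy kernel, $\sqrt n\,\widehat\beta_2\to+\infty$ in probability.*

Thus removing the factor 4 does not by itself repair the variance, and some tail condition on $K$ is needed.

## 5. Appendix

Let $F=1+\sup_u|T_u(Y)|$.

**Assumption 1.**

1. *$\mathcal B'$ is compact and $\mathrm EF^2<\infty$.*
2. *The functions $f_\beta$ and $m_{u,\beta}f_\beta$, for $\beta\in\mathcal B$ and $u\in\mathcal U$, are uniformly bounded and uniformly equicontinuous.*
3. *$Q(\beta)>0$ for all $\beta\in\mathcal B\setminus\{\beta_0\}$.*
4. *$K$ is integrable, of bounded variation, and $\int K=1$. Also, $h\to0$ and $nh^2\to\infty$.*

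**Assumption 2.**

1. *$\mathrm E(F^2|X|^4)<\infty$.*
2. *$\beta_0$ belongs to $\{1\}\times\operatorname{int}\mathcal B'$.*
3. *$m_u'$ and $m_u''$ exist and are bounded, uniformly in $u$.*
4. *For $\beta$ near $\beta_0$, the $f_\beta$ share a Lipschitz constant and $|\tau_\beta(z)|\le C(1+|z|)$. Both $f_\beta(z)$ and $\tau_\beta(z)$ are jointly continuous at the points of $\{\beta_0\}\times\mathbb R$.*
5. *$\int\mathrm E\{\dot g_u(X)\dot g_u(X)^\top\}\,d\mu(u)$ is positive definite.*
6. *$K$ is a symmetric, twice continuously differentiable density with $K'$ and $K''$ integrable, and $\int v^2K(v)\,dv<\infty$.*
7. *$nh^4\to0$ and $nh^{3+a}\to\infty$ for some $a\in(0,1)$.*

We now compare these with the items of the two assumptions in [9], denoted by LP 1.1, LP 1.2, and so on.

- Assumption 1 follows from LP 1.2–1.6, a kernel being understood to integrate to one.
- Assumption 2.1 follows from LP 1.4, LP 2.1 and the Cauchy–Schwarz inequality.
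- Assumption 2.3 follows from LP 2.4. In the law case, uniformity in $u$ holds because $0\le m_u\le1$ and the $m_u^{(4)}$ share a Lipschitz constant. Their Taylor polynomials of degree four are then uniformly bounded on unit intervals, and so have bounded coefficients.
- Assumption 2.4 holds because $f'$ and $\tau'$ are bounded (LP 2.4) and $f_\beta$, $f_\beta'$, $\tau_\beta$ converge uniformly as $\beta\to\beta_0$ (LP 2.7).
- Assumption 2.5 follows from LP 2.6, since $f(Z)>0$ almost surely.
- Apart from the second moment of $K$, the remaining items are contained in LP 2.2, 2.8 and 2.9.

### 5.1. Proofs

**Proof of Lemma 1.** The identity follows from (2) and Fubini's theorem. If the norm vanishes, then for $\mu$-almost every $u$ the continuous function $t\mapsto\mathrm E\{G_u(X)\phi\}$ is zero almost everywhere, hence everywhere. Uniqueness of Fourier transforms of measures gives $G_u(X)=0$ almost surely. ∎

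**Proof of Proposition 2.** Let $P$ be the law of $W$, $P_n$ the empirical measure, and $\Delta_n=P_n-P$. We write $\lambda A$ for $\int A\,d\lambda$ and assume $h\le1$. The constants $C$ do not depend on $n,h,\beta,u,t$. For signed measures $\lambda,\lambda'$, put
$$
\Gamma^{A,B}_\beta(\lambda,\lambda')=\iint A(w)B(w')K_h\{(x'-x)^\top\beta\}\,d\lambda(w)\,d\lambda'(w'),
$$
$$
\Gamma_\beta=\Gamma_\beta^{T_u\phi,\,1}-\Gamma_\beta^{\phi,\,T_u}.
$$
Then $M_n(\beta)=\Gamma_\beta(P_n,P_n)$. Below, $(A,B)$ is either of the pairs $(T_u\phi,1)$ and $(\phi,T_u)$, so $|A|,|B|\le F$.

We measure the size of $\Delta_n$ in two ways:
$$
H_n(A)=\sup_H|\Delta_n(A\,\mathbf 1_{X\in H})|,\qquad S_n(A)=\sup_{\xi\in\mathbb R^p}\frac{|\Delta_n(Ae^{i\xi^\top X})|}{(1+|\xi|)^{a/2}}.
$$
Here $H$ ranges over the open and closed half-spaces, together with $\emptyset$ and $\mathbb R^p$. By Lemma 4 below, $\|H_n(\cdot)\|_n$ and $\|S_n(\cdot)\|_n$ are $O_{\mathbb P}(n^{-1/2})$ for all the weights we use.

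*Consistency.* Write $K=K_1-K_2$ with $K_1,K_2$ bounded, nonnegative and nondecreasing. Each $K_j=\int_0^{\sup K_j}\mathbf 1(K_j>c)\,dc$ is a mixture of indicators of half-lines. Since $M_n(\beta)-\Gamma_\beta(P,P)=\Gamma_\beta(\Delta_n,P)+\Gamma_\beta(P_n,\Delta_n)$, it follows that
$$
|M_n(\beta)-\Gamma_\beta(P,P)|\le Ch^{-1}\sum_{(A,B)}\{H_n(A)\,PF+H_n(B)\,P_nF\}.
$$
The right side is free of $\beta$, and its norm $\|\cdot\|_n$ is $O_{\mathbb P}(n^{-1/2}h^{-1})=o_{\mathbb P}(1)$. Next,
$$
\Gamma_\beta(P,P)=\mathrm E\Big[\phi\int K(v)\{T_u(Y)f_\beta(Z_\beta+hv)-(m_{u,\beta}f_\beta)(Z_\beta+hv)\}\,dv\Big]. \tag{5}
$$
By Assumption 1.2, this tends to $M(\beta)$ uniformly in $(\beta,u,t)$. Hence $\sup_\beta\|M_n(\beta)-M(\beta)\|_n=o_{\mathbb P}(1)$.

The kernel is bounded and has countably many discontinuities, and $(X_2-X_1)^\top\beta$ has no atoms. So $\Gamma_\beta(P,P)$ is continuous in $\beta$, and so are its bounded uniform limit $M(\beta)$ and the contrast $Q(\beta)$. The law of large numbers is uniform for bounded functions that depend continuously on a parameter in a compact set [17, Example 19.8]. Therefore $\sup_\beta|\,\|M(\beta)\|_n^2-Q(\beta)|=o_{\mathbb P}(1)$.

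By (3), $\widehat Q_n\to Q$ uniformly in probability, so $Q(\widehat\beta)\le Q(\beta_0)+o_{\mathbb P}(1)=o_{\mathbb P}(1)$. Compactness, continuity and Assumption 1.3 now give $\widehat\beta\to\beta_0$.

*Asymptotic normality.* Restrict $\beta$ to a ball of $\mathcal B$ centered at $\beta_0$ on which Assumption 2.4 holds. Let $\delta$ be the last $p-1$ components of $\beta-\beta_0$. By bilinearity,
$$
M_n(\beta)=\Gamma_\beta(P,P)+L_n(\beta)+\Gamma_\beta(\Delta_n,\Delta_n),
$$
where $L_n(\beta)=\Gamma_\beta(\Delta_n,P)+\Gamma_\beta(P,\Delta_n)$.

*Step 1: the random remainders.* Since $K,K',K''$ are integrable, $K(v)=\int\kappa(s)e^{isv}ds$ with $|\kappa(s)|\le C(1+s^2)^{-1}$. Consequently,
$$
\Gamma_\beta^{A,B}(\lambda,\lambda')=\int\kappa(hs)\,\lambda(Ae^{-isZ_\beta})\,\lambda'(Be^{isZ_\beta})\,ds. \tag{6}
$$
A factor in which the measure is $\Delta_n$ satisfies
$$
|\Delta_n(Ae^{\pm isZ_\beta})|\le C(1+|s|)^{a/2}S_n(A).
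$$
A factor in which the measure is $P$ satisfies, by Plancherel's identity and for any square integrable $B$,
$$
\int|P(Be^{\pm isZ_\beta})|^2ds=2\pi\int|\mathrm E(B\mid Z_\beta=z)|^2f_\beta^2(z)\,dz\le C\,\mathrm E|B|^2 .
$$

As $a<1$, the first bound gives $|\Gamma_\beta^{A,B}(\Delta_n,\Delta_n)|\le Ch^{-1-a}S_n(A)S_n(B)$. In each pair, neither $u$ nor $t$ appears in both $A$ and $B$, so $\|S_n(A)S_n(B)\|_n=\|S_n(A)\|_n\|S_n(B)\|_n$. Since $2+2a<3+a$, we obtain
$$
\sup_\beta\|\Gamma_\beta(\Delta_n,\Delta_n)\|_n=O_{\mathbb P}(n^{-1}h^{-1-a})=o_{\mathbb P}(n^{-1/2}). \tag{7}
$$

Now take $(\lambda,\lambda')=(\Delta_n,P)$. Differentiating the integrand in (6) with respect to $\beta_r$ produces two terms. Each has a factor $\pm is$, and one of $A,B$ multiplied by the covariate $X_{(r)}$. Integrate these derivatives along the segment from $\beta_0$ to $\beta$, use Tonelli's theorem, and apply the Cauchy–Schwarz inequality in $s$. The two bounds above yield
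$$
|\Gamma^{A,B}_\beta(\Delta_n,P)-\Gamma^{A,B}_{\beta_0}(\Delta_n,P)|
\le C|\delta|\Big\{S_n(A)+\sum_{r=2}^pS_n(AX_{(r)})\Big\}\Big\{\int|\kappa(hs)|^2(1+|s|)^{2+a}ds\Big\}^{1/2}.
$$
The last integral is at most $Ch^{-3-a}$. The case $(P,\Delta_n)$ is the same with $A$ and $B$ exchanged. Hence
$$
\sup_{\beta\ne\beta_0}\frac{\|L_n(\beta)-L_n(\beta_0)\|_n}{|\delta|}=O_{\mathbb P}\{(nh^{3+a})^{-1/2}\}=o_{\mathbb P}(1). \tag{8}
$$

*Step 2: the linear term.* Let $\rho_A(z)=\mathrm E(A\mid Z=z)f(z)$. Since $K$ is symmetric,
$$
\Gamma^{A,B}_{\beta_0}(\Delta_n,P)+\Gamma^{A,B}_{\beta_0}(P,\Delta_n)=\Delta_n\{A\,(K_h*\rho_B)(Z)+B\,(K_h*\rho_A)(Z)\}.
$$
Put $\phi_0(z)=\mathrm E(\phi\mid Z=z)$. By (1), the functions $\rho_1,\rho_{T_u},\rho_\phi,\rho_{T_u\phi}$ equal $f,\ m_uf,\ \phi_0f,\ m_u\phi_0f$. They are integrable and uniformly bounded. For each of them $K_h*\rho\to\rho$ in $L^1(\mathbb R)$, and so $(K_h*\rho)(Z)\to\rho(Z)$ in probability.

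Thus $L_n(\beta_0)=\Delta_n\ell_h$, where $|\ell_h|\le CF$ and, for each $(u,t)$, $\ell_h$ tends in probability to
$$
\ell=f(Z)\{T_u\phi+m_u(Z)\phi_0(Z)-\phi\,m_u(Z)-T_u\phi_0(Z)\}=g_u(W)\{\phi-\phi_0(Z)\}.
$$
By (1), $P\ell=0$. By dominated convergence, $\iint\mathrm E|\ell_h-\ell|^2d\mu\,d\nu\to0$. Lemma 4(iii) then gives
$$
\|L_n(\beta_0)-P_n\ell\|_n=o_{\mathbb P}(n^{-1/2}),\qquad\|P_n\ell\|_n=O_{\mathbb P}(n^{-1/2}). \tag{9}
$$

*Step 3: the deterministic term.* Let $\zeta=(X_2-X_1)^\top\beta$, $U=\widetilde X_2-\widetilde X_1$ and $Z_j=X_j^\top\beta_0$, so that $Z_2-Z_1=\zeta-U^\top\delta$. By (1) and Taylor's formula,
$$
\Gamma_\beta(P,P)=\mathrm E\big[e^{it^\top X_1}\{m_u(Z_1)-m_u(Z_2)\}K_h(\zeta)\big],
$$
$$
|m_u(Z_1)-m_u(Z_2)-m_u'(Z_1)(U^\top\delta-\zeta)|\le C(\zeta^2+|U|^2|\delta|^2).
$$
Given $X_1$, the variable $\zeta$ has the bounded Lipschitz density $f_\beta(X_1^\top\beta+\cdot)$. The symmetry and the second moment of $K$ therefore give
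$$
|\mathrm E\{\zeta K_h(\zeta)\mid X_1\}|+\mathrm E\{\zeta^2K_h(\zeta)\}\le Ch^2.
$$
Also, $\mathrm E\{K_h(\zeta)\mid X_j\}\le C$ for $j=1,2$, so $\mathrm E\{|U|^2K_h(\zeta)\}\le C$. Finally,
$$
\mathrm E\{UK_h(\zeta)\mid X_1\}=\int K(v)f_\beta(X_1^\top\beta+hv)\{\tau_\beta(X_1^\top\beta+hv)-\widetilde X_1\}\,dv.
$$
The integrand is dominated by $CK(v)(1+|X_1|+|v|)$. As $(\beta,h)\to(\beta_0,0)$, this conditional expectation thus converges in $L^1$ to $f(Z_1)\{\tau(Z_1)-\widetilde X_1\}$. With $D=\mathrm E\{\dot g_u(X)\phi\}$, we conclude that
$$
\sup_{u,t}|\Gamma_\beta(P,P)-D^\top\delta|\le Ch^2+o(|\delta|)\quad\text{as }(\beta,h)\to(\beta_0,0). \tag{10}
$$
Letting $h\to0$ shows in particular that $D=\nabla_\beta M(\beta_0)$.

*Step 4: projection.* Put $r_n=n^{-1/2}$ and $G_n=P_n\ell$. Since $h^2=o(r_n)$, Eqs. (7)–(10) show that, along any random sequence $\beta\to\beta_0$ in probability,
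$$
\|M_n(\beta)-G_n-D^\top\delta\|_n=o_{\mathbb P}(r_n+|\delta|),\qquad\|G_n\|_n=O_{\mathbb P}(r_n). \tag{11}
$$
The function $D$ is bounded, so $J_n=\langle D,D^\top\rangle_n\to\langle D,D^\top\rangle=J$ in probability. The matrix $J$ is positive definite, by Assumption 2.5 and Lemma 1 applied to $c^\top\dot g_u$ for $c\neq0$.

With probability tending to one, $\Lambda(\delta)=\|G_n+D^\top\delta\|_n$ is minimized at $\delta^*=-J_n^{-1}\langle D,G_n\rangle_n=O_{\mathbb P}(r_n)$, and the corresponding point $\beta^*$ lies in $\mathcal B$. Let $\widehat\delta$ correspond to $\widehat\beta$. By (3), $\|M_n(\widehat\beta)\|_n\le\|M_n(\beta^*)\|_n+o_{\mathbb P}(r_n)$. Applying (11) at both points gives
$$
\Lambda(\widehat\delta)\le\Lambda(\delta^*)+\epsilon_n,\qquad 0\le\epsilon_n=o_{\mathbb P}(r_n+|\widehat\delta-\delta^*|).
$$
By Pythagoras' theorem,
$$
(\widehat\delta-\delta^*)^\top J_n(\widehat\delta-\delta^*)=\Lambda(\widehat\delta)^2-\Lambda(\delta^*)^2\le2\epsilon_n\|G_n\|_n+\epsilon_n^2=o_{\mathbb P}(r_n^2+|\widehat\delta-\delta^*|^2).
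$$
Therefore
$$
\widehat\delta=-J^{-1}\langle D,G_n\rangle_n+o_{\mathbb P}(r_n). \tag{12}
$$

By (2) and (4), $\langle D,G_n\rangle_n=\int P_n\psi_u\,d\mu_n(u)$. In the mean case this equals $P_n\psi$. In the law case it differs from $P_n\psi$ by
$$
n^{-2}\sum_{j,l}\{\psi_{Y_l}(W_j)-\psi(W_j)\}.
$$
The summand is bounded and has mean zero in each argument when the other is fixed. Only $O(n^2)$ products contribute to the second moment of the sum, so the difference is $O_{\mathbb P}(1/n)$.

In both cases, $\sqrt n\,\widehat\delta=-J^{-1}\sqrt n\,P_n\psi+o_{\mathbb P}(1)$. Since $P\psi=0$ and $|\psi|\le CF$, the central limit theorem completes the proof. ∎

**Lemma 4.** *Let $A=A_{u,t}(W)$ be complex-valued and jointly measurable. Suppose that $|A|\le A^*$, where $A^*=A^*(W)$ is free of $(u,t)$ and square integrable. Then:*

*(i) $\|H_n(A)\|_n=O_{\mathbb P}(n^{-1/2})$;*

*(ii) $\|S_n(A)\|_n=O_{\mathbb P}(n^{-1/2})$, provided that $\mathrm E(A^{*2}|X|^2)<\infty$;*

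*(iii) $n\,\mathrm E\|\Delta_nA\|_n^2\le2\iint\mathrm E|A|^2d\mu\,d\nu+8\,\mathrm E(A^{*2})/n$ for $n\ge2$.*

**Proof of Lemma 4.** The suprema may be taken over countable sets and are thus measurable. We first show that, for fixed $(u,t)$,
$$
n\,\mathrm EH_n^2(A)\le C\,\mathrm E|A|^2,\qquad n\,\mathrm ES_n^2(A)\le C\,\mathrm E\{|A|^2(1+|X|^2)\},\qquad n\,\mathrm E|\Delta_nA|^2\le\mathrm E|A|^2. \tag{13}
$$
The last bound is a variance computation. The first is the classical maximal inequality for a fixed weight times the indicators of a Vapnik–Chervonenkis class [18, Theorems 2.6.4 and 2.14.1]. It is applied to the real and imaginary parts of $A$, and its constant depends only on $p$.

For the second, let $\sigma_1,\dots,\sigma_n$ be independent random signs and put
$$
R(\xi)=n^{-1/2}\sum_j\sigma_jA(W_j)e^{i\xi^\top X_j},\qquad\Phi(\xi)=(1+|\xi|)^{-a/2}R(\xi).
$$
Symmetrization [18, Lemma 2.3.1] gives $n\,\mathrm ES_n^2(A)\le4\,\mathrm E\sup|\Phi|^2$. Fix $q>2p/a$. As $q>p$, Morrey's inequality [4, Theorem 9.12] gives
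$$
\sup|\Phi|^q\le C\int(|\Phi|^q+|\nabla\Phi|^q)\,d\xi\le C\int(1+|\xi|)^{-aq/2}(|R|^q+|\nabla R|^q)\,d\xi.
$$
Khintchine's inequality states that $\mathrm E|\sum\sigma_jc_j|^q\le C(\sum|c_j|^2)^{q/2}$. Given the sample, it bounds the mean of $|R|^q+|\nabla R|^q$ by $C[P_n\{|A|^2(1+|X|^2)\}]^{q/2}$, for every $\xi$. Since $aq/2>p$, integration in $\xi$ and Jensen's inequality bound the conditional mean of $\sup|\Phi|^2$ by $CP_n\{|A|^2(1+|X|^2)\}$. This proves (13).

If $\mu_n=\mu$, it remains only to integrate (13). In the law case, let $N_n(u,t)$ be any of $H_n(A)$, $S_n(A)$, $|\Delta_nA|$. Each is a supremum of $|\Delta_nG|$ over functions with $|G|\le A^*$. Separating the last observation gives
$$
nN_n\le(n-1)N_{n-1}+A^*(W_n)+\mathrm EA^*.
$$
By exchangeability, $\mathrm E\|N_n\|_n^2=\int\mathrm EN_n^2(Y_n,t)\,d\nu(t)$. Since $Y_n$ is independent of $\Delta_{n-1}$,
$$
n\,\mathrm E\|N_n\|_n^2\le2(n-1)\,\mathrm E\|N_{n-1}\|^2+8\,\mathrm E(A^{*2})/n.
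$$
The three claims now follow from (13). ∎

**Proof of Proposition 3.** We drop the index $u$. Here $\beta=(1,\delta)^\top$, $m=\tanh$ and $\tau=m/2$.

*The assumptions.* Put $q_\pm=f\,(1\pm\tau)/2$, so that $f_\beta(z)=q_+(z-\delta)+q_-(z+\delta)$. Given $Z_\beta=z$, the vector $X$ equals $(z\mp\delta,\pm1)^\top$ with probabilities $q_\pm(z\mp\delta)/f_\beta(z)$. All derivatives of positive order of $\ln q_\pm$ are bounded. Hence $f_\beta(z)$, $m_\beta(z)$ and $\tau_\beta(z)$ are bounded, with bounded partial derivatives of all orders in $(\delta,z)$.

Together with $\widetilde X^2=1$, this gives the boundedness and smoothness conditions of [9]. It also gives the Euclidean property, because these functions and their derivatives are Lipschitz in $\delta\in[-1,1]$. If $\delta\ne0$, then $m(Z)$ is not a function of $Z_\beta$, so $Q(\beta)>0$ by Lemma 1. The minimum is well separated because $Q$ is continuous. The moment, nondegeneracy and kernel conditions of [9] are immediate, and the bandwidth condition holds with $a=1/4$.

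*Gaussian kernel.* Proposition 2 applies. For $\widetilde x=\pm1$,
$$
\exp\{-(\widetilde X-\widetilde x)^2/2\}=\tfrac12(1+e^{-2})+\tfrac12(1-e^{-2})\widetilde X\widetilde x.
$$
It follows that $\alpha(x)=-\widetilde x\,c(z)$ for $x=(z,\widetilde x)^\top$, where
$$
c(z)=\tfrac12(1-e^{-2})\,\mathrm E\big[m'(Z)f(Z)\{1-\tau^2(Z)\}e^{-(Z-z)^2/2}\big]>0.
$$
Since $g(W)=\varepsilon f(Z)$,
$$
\Sigma=\mathrm E\big[f^2(Z)c^2(Z)\{1-\tau^2(Z)\}\big]<\mathrm E\{f^2(Z)c^2(Z)\}=\Sigma^\circ/4.
$$

*Cauchy kernel.* Consistency and Steps 1 and 2 do not use the second moment of $K$, so only Step 3 changes. We have
$$
\Gamma_{\beta_0}(P,P)=\mathrm E\Big\{\phi\int_0^\infty\frac{h\,k(Z,v)}{\pi(h^2+v^2)}\,dv\Big\},
$$
where
$$
k(z,v)=\{m(z)-m(z-v)\}f(z-v)-\{m(z+v)-m(z)\}f(z+v).
$$
The function $k$ is odd in $z$, and $|k(z,v)|\le C\min(v^2,1)$. It is positive for $z,v>0$, because $m'$ and $f$ are positive, even and strictly decreasing on $(0,\infty)$. So $b(z)=\pi^{-1}\int_0^\infty k(z,v)v^{-2}dv$ is bounded and has the sign of $z$. By dominated convergence, $\Gamma_{\beta_0}(P,P)=h\,\mathrm E\{\phi\,b(Z)\}+o(h)$, uniformly in $t$.

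By (5) and the smoothness established above, $\Gamma_\beta(P,P)$ has a uniformly bounded second derivative in $\delta$. Its first derivative at $\delta=0$ tends, uniformly in $t$, to $\nabla_\beta M(\beta_0)$. This limit does not involve the kernel, and it equals $D$ by the Gaussian case.

Since $n^{-1/2}=o(h)$, Eq. (11) holds with $r_n=h$ and $G_n=h\,\mathrm E\{\phi\,b(Z)\}$. The derivation of (12) from (11) is unchanged. It gives, in probability,
$$
\widehat\beta_2/h\to-J^{-1}\mathrm E\{\alpha(X)b(Z)\}=J^{-1}\mathrm E\{c(Z)\tau(Z)b(Z)\}>0.
$$
As $\sqrt n\,h\to\infty$, the claim follows. ∎
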